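# A Computationally Hard Phase in Extensive-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A product $WX$ determines its factors only up to a change of basis, but this ambiguity can disappear when $W$ has integer entries. Whether an efficient algorithm can exploit this has been asked both for matrix denoising and for stealing the last layer of a quantized language model. We give a negative answer under the learning with errors (LWE) assumption. Let $W$ have $h$ columns, let all dimensions be proportional to $h$, and let the entries of $W$ be discrete Gaussians of width $\sigma$. We prove that the noisy product is computationally indistinguishable from one with Gaussian $W$ once $\sigma^2=(\log h)^{1+\epsilon}$, and that the exponent $1$ is optimal. It follows that every efficient denoiser can be worse than the Bayes denoiser by an arbitrarily large constant factor. The reduction also applies to arbitrary matrices that are randomly perturbed and then rounded. It shows that one column of $W$ is hard to find even when all the others are revealed.

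## 1 Introduction

In *extensive-rank matrix factorization*, one observes a noisy product $WX$ whose inner dimension $h$ is proportional to its outer dimensions (Kabashima et al. 2016; Maillard et al. 2022). Gaussian factors cannot be identified, and the best one can do is shrink the singular values of the observation (Troiani et al. 2022). Discrete factors behave differently. In the symmetric model, Barbier et al. (2024) proved that shrinkage is suboptimal for discrete priors at high signal-to-noise ratio (SNR). Their simulations indicate that improving on it is computationally hard.

The same difficulty arises in *model stealing*. The attack of Carlini et al. (2024) extracts the output matrix $W$ of a language model up to multiplication by an unknown matrix. They observed that quantization of $W$ removes this ambiguity in principle. They noted that the resulting integer problem is NP-hard in general, and left open whether the instances that arise are easier.

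Neither worst-case hardness nor the failure of particular algorithms decides the question behind both problems: *can an efficient algorithm benefit from the discreteness of a typical factor?*

We show that it cannot, unless the grid is very coarse.

**Theorem 1 (informal).** *Assume that LWE is nearly exponentially hard. Let $X$ be Gaussian, let $W$ be discrete Gaussian of width $\sigma=(\log h)^{1/2+\epsilon}$, and let all dimensions be proportional to $h$. At every polylogarithmic SNR, no efficient algorithm can recover $W$, detect that $W$ is discrete, or denoise $WX$ better than is possible for Gaussian $W$. For $\sigma\le c\sqrt{\log h}$, discreteness can be detected efficiently.*

The proof hides an LWE secret in a change of basis between the two factors. Suppose we add a small real combination of the other columns of $W$ to one column. A matching change in $X$ cancels it, so the product stays the same. Modulo 1, however, the new column is a list of LWE samples whose public matrix consists of the other columns. A reduction can therefore generate the product without knowing the secret.

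The paper makes three contributions.

- We reduce LWE to detecting, and to recovering, a discrete factor. The factors may have arbitrary means, and the discreteness may come from ordinary rounding.
- We locate the threshold for efficient detection at $\sigma^2=(\log h)^{1+o(1)}$, and we prove that denoising has a hard phase for all polynomial-time estimators.
- We show that a quantized output layer can be determined by noisy logit queries and still be infeasible to extract.

Our results concern the rectangular model with one discrete factor, and both $\sigma$ and the SNR of the hard phase grow slowly with $h$. We do not settle the case of a fixed prior at fixed SNR.

**Notation:** All dimensions and parameters are at most $\mathrm{poly}(h)$, and $\mathrm{negl}$ means $h^{-\omega(1)}$. An *efficient* algorithm is a randomized circuit of size $\mathrm{poly}(h)$ that handles reals to polynomially many bits. We write $\approx_s$ for negligible total variation distance, and $\approx_c$ when every efficient test has negligible advantage. The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbb T=\mathbb R/\mathbb Z$, and $\lfloor\cdot\rceil$ rounds to the nearest integer. The letters $C,c$ denote positive constants, and $\log$ is the natural logarithm.

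## 2 Preliminaries

### 2.1 Discrete Gaussians

The discrete Gaussian with center $\mu$ and width $\sigma$ gives $z\in\mathbb Z$ mass proportional to $e^{-(z-\mu)^2/2\sigma^2}$. Throughout, $\eta$ is a number with $\eta^2=\omega(\log h)$.

Let $Z$ be a Gaussian vector with density $f$, let $J$ be a set of its coordinates, and let $b\in\mathbb T^J$. *Conditioning on $Z_J\equiv b$* means sampling with density proportional to $f$ on $\{z:z_J\equiv b \bmod 1\}$. Here we use counting measure on the coordinates in $J$ and Lebesgue measure on the others.

**Lemma 2.** *If $\mathrm{Cov}(Z_J)\succeq\eta^2I$, the conditioned density is $(1\pm\mathrm{negl})f$, uniformly in $b$. It can be sampled efficiently with negligible error. For uniform $b$, the sample is $\approx_s Z$.*

This is standard. By Poisson summation, the normalizing constant differs from 1 by at most $\sum_{v\in\mathbb Z^J\setminus\{0\}}e^{-2\pi^2\eta^2\|v\|^2}=\mathrm{negl}$. The coordinates in $J$ can be sampled one at a time, since each conditional variance is at least $\eta^2$ (Gentry, Peikert, and Vaikuntanathan 2008).

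### 2.2 Learning with Errors

The problem $\mathrm{LWE}(d,q)$ of Regev (2009) is to distinguish samples $(a,\langle a,s\rangle+e \bmod q)$ from uniform ones. The vectors $a$ and the common secret $s$ are uniform in $\mathbb Z_q^d$, and we take $e$ to be a discrete Gaussian of width $d$. We use two standard assumptions.

- **(P)** For every constant $K\ge2$, no circuit of size $\mathrm{poly}(d)$ solves $\mathrm{LWE}(d,d^K)$ with advantage $1/\mathrm{poly}(d)$.
- **(E)** For every $\epsilon>0$, the same holds for size $2^{d^{1-\epsilon}}$ and advantage $2^{-d^{1-\epsilon}}$.

Our reduction starts from a torus version, $\mathrm{TLWE}(n,k,\alpha)$. Its input is $(A,b)$ with $A$ uniform in $\mathbb T^{m\times n}$. In the *null* case, $b\in\mathbb T^m$ is uniform and independent of $A$. In the *planted* case,
$$b=As+e_0 \bmod 1,\qquad e_0\sim N(0,\alpha^2I),$$
where $s$ is uniform among the vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. A problem is *hard* if every efficient algorithm has negligible advantage.

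**Lemma 3** (Gupte, Vafa, and Vaikuntanathan 2022, Corollary 4 and Lemmas 15 and 16). *Let $d=\omega(\log h)$ and $k\log_2(n/k)\ge2(d+1)\log_2q$. If $\mathrm{LWE}(d,q)$ is hard, then so is $\mathrm{TLWE}(n,k,\alpha)$ for every $\alpha\ge Cd\sqrt k/q$.*

## 3 Hardness of Factorization with a Discrete Factor

This section states the reduction and explains its two parts. All proofs are given in full in Appendix A.

### 3.1 Setups

Let $m\ge2h$, and fix public matrices $W^*\in\mathbb R^{m\times h}$ and $X^*\in\mathbb R^{h\times N}$. The observation is
$$Y=WX+\beta E,$$
where $X-X^*$ and $E$ have independent standard Gaussian entries. The entries of $W$ are independent of these and of each other, and follow one of two laws.

- In the *discrete model*, $W_{ij}$ is a discrete Gaussian with center $W^*_{ij}$ and width $\sigma$. We write $Y_{\mathbb Z}$ for the observation.
- In the *continuous model*, $W_{ij}\sim N(W^*_{ij},\sigma^2)$. We write $Y_{\mathbb R}$.

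The model is *centered* if $W^*=0$ and $X^*=0$. We define
$$\Lambda:=\sqrt{m+N}+\|W^*\|/\sigma+\|X^*\|.$$
In a centered model with $m,N=O(h)$, the ratio $\Lambda/\sqrt h$ is bounded.

### 3.2 The Reduction

**Theorem 4.** *Let $n=\lfloor\sqrt h\rfloor$ and $\alpha\ge1/\mathrm{poly}(h)$, and suppose that $\mathrm{TLWE}(n,k,\alpha)$ is hard. Suppose also that, for a sufficiently large absolute constant $C$,*
$$\sigma\ge C\eta\sqrt k\,\frac{\Lambda}{\sqrt h},\qquad \alpha\le\min\Big\{\frac{\beta}{C\Lambda},\ \frac1{C\sigma}\Big\}.\tag{1}$$

*(a) We have $Y_{\mathbb Z}\approx_cY_{\mathbb R}$.*

*(b) For every $j$, an efficient algorithm finds column $j$ of $W$ with only negligible probability, even when it is given $Y_{\mathbb Z}$, all other columns of $W$, and row $j$ of $X$.*

Let $w$ be column $j$ of $W$ and let $x^\top$ be row $j$ of $X$. Write $W'$ and $X'$ for the remaining columns and rows. For all real vectors $\delta$ and $e$,
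$$wx^\top+W'X'+\beta E=(w+W'\delta+e)x^\top+W'(X'-\delta x^\top)+(\beta E-ex^\top).\tag{2}$$
If $w$ is integral, the new column is congruent to $W'\delta+e$ modulo 1. We therefore need LWE with the public matrix $W'$ and a very short Gaussian secret. The first lemma provides it, using a secret whose coordinates have geometrically decreasing scales.

**Lemma 5.** *Assume (1). Let $\mathcal W$ be the law of $W'$ when a given set $J$ of its columns is discrete and the others are continuous. Put $\tau=4\eta\sqrt k/(\sigma\sqrt h)$. There are an explicit diagonal matrix $D\preceq\tau^2I$ and an efficient randomized map $A\mapsto W'$ with the following properties.*

*(i) In the null case, $(W',b)\approx_s\mathcal W\otimes\mathrm{Unif}(\mathbb T^m)$.*

*(ii) In the planted case, $(W',b)\approx_s(W',\,W'\delta+e \bmod 1)$, where on the right $W'\sim\mathcal W$, $\delta\sim N(0,D)$ and $e\sim N(0,2\alpha^2I)$ are independent.*

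Identity (2) correlates $w$, $X'$ and $E$, whereas the model requires them to be independent. The reduction does not know $(\delta,e)$, but it knows their covariance. It can therefore subtract the resulting correlations in advance.

**Lemma 6.** *Fix a constant $C_1$, and fix $W'$ and $x$ with $\|W'\|\le C_1\sigma\Lambda$ and $\|x\|\le C_1\Lambda$. If (1) holds with $C$ large enough, there is an efficient map $(W',x,b)\mapsto(Y,\tilde w)$ with $\tilde w\equiv b\bmod 1$ and the following properties.*

*(i) If $b$ is uniform, then $Y$ has the law of $wx^\top+W'X'+\beta E$ with $w$ continuous.*

*(ii) If $b=W'\delta+e\bmod1$ as in Lemma 5, then $(Y,\ \tilde w-W'\delta-e)$ has the law of $(wx^\top+W'X'+\beta E,\ w)$ with $w$ discrete.*

*Both statements hold up to negligible total variation distance, with $w,X',E$ independent and distributed as in Section 3.1.*

**Proof Sketch of Theorem 4:** Together, the two maps produce an observation whose $j$-th factor column is discrete in the planted case and continuous in the null case. Changing the columns one at a time gives (a). For (b), knowing $w$ yields a representative of $b$ close to a bounded part of the column space of $W'$. A volume estimate shows that a uniform $b$ almost never has such a representative.

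### 3.3 Parameters and Rounded Weights

**Corollary 7.** *Fix $\epsilon>0$. Both conclusions of Theorem 4 hold in each of the following cases.*

- *Assumption (P) holds, $\sigma\ge h^\epsilon\Lambda/\sqrt h$, and $\beta\ge1/\mathrm{poly}(h)$.*
- *Assumption (E) holds, $\sigma\ge(\log h)^{1/2+\epsilon}\Lambda/\sqrt h$, and $\sigma,\ \Lambda/\beta\le\mathrm{polylog}(h)$.*

*They remain true if the discrete factor is $\lfloor W^*+\sigma G\rceil$ and the continuous factor is $W^*+\sigma G+U$. Here $G$ and $U$ are independent, with i.i.d. entries from $N(0,1)$ and $\mathrm{Unif}[-\frac12,\frac12]$, respectively.*

Thus an efficient observer of the product cannot tell rounding from independent uniform noise. For example, let $m,N=O(h)$ and $\|X^*\|=O(\sqrt h)$, and let $W^*$ be any matrix with $\|W^*\|\le B\sqrt h$. The lower bound on $\sigma$ then grows only as $\sqrt B$, so it suffices to perturb roughly the lower half of the bits of each weight.

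## 4 Consequences

In Sections 4.1 and 4.2 the model is centered, and the ratios $m/h\ge2$ and $N/h\ge2$ are fixed.

### 4.1 The Detection Threshold

To exclude tests that merely compare variances, we now give the Gaussian factor exactly the variance of the discrete one.

**Theorem 8.** *Let $\sqrt h/\mathrm{polylog}(h)\le\beta\le\sigma\sqrt h$. Consider testing the discrete model against the Gaussian model of equal variance.*

*(a) If $1\le\sigma^2\le(\log h)/(8\pi^2)$, an efficient test has error probability $o(1)$.*

*(b) Under (E), if $(\log h)^{1+\epsilon}\le\sigma^2\le\mathrm{polylog}(h)$, every efficient test has negligible advantage.*

**Proof Sketch of Theorem 8:** The fluctuations of the row norms of $Y$ reveal the normalized fourth cumulant of $W_{ij}$ to accuracy $h^{-1/2}$. This cumulant is at least $e^{-2\pi^2\sigma^2}$. Part (b) follows from Corollary 7.

### 4.2 The Hard Phase of Denoising

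Put $S=WX/(\sigma\sqrt h)$, and consider estimating $S$ from $\sqrt\lambda S+E$. Let $\mathrm{MMSE}_{\mathbb Z}(\lambda)$ and $\mathrm{MMSE}_{\mathbb R}(\lambda)$ be the least values of $\mathbb E\|\hat S-S\|_F^2$ over all estimators in the two models.

**Theorem 9.** *Let $\sigma=(\log h)^{1/2+\epsilon}$, and fix $K,\gamma>0$.*

*(a) Under (E), for $1\le\lambda\le\sigma^K$, every efficient estimator in the discrete model satisfies*
$$\mathbb E\|\hat S-S\|_F^2\ \ge\ (1-o(1))\,\mathrm{MMSE}_{\mathbb R}(\lambda)\ \ge\ (1-o(1))\frac{mh}{\lambda+C}.$$

*(b) For large $h$ and $\lambda=\sigma^t$,*
$$\mathrm{MMSE}_{\mathbb Z}(\lambda)\le(1+\gamma)\frac{Nh}{\lambda}$$
*for all $t\in[0,K]$ outside a set of measure at most $3m/(\gamma N)$.*

The bound on the exceptional set does not depend on $K$. Hence, for large $K$ and most exponents $t$, every efficient estimator loses a factor of nearly $m/N$ against the Bayes estimator.

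**Proof Sketch of Theorem 9:** A tester that receives a much less noisy observation can add noise, run the estimator, and measure its error. By Corollary 7, this error is almost the same in the two models. Part (b) follows from the I-MMSE identity, because the entropy of $W$ does not grow with $\lambda$.

### 4.3 Stealing a Quantized Output Layer

Consider a model whose logits on prompt $p$ are $WXz(p)$. Here $W=\lfloor\sigma G\rceil$ is the quantized output layer, and $X\in\mathbb R^{h\times h}$ is an unknown standard Gaussian matrix. The map $z$ is public and efficiently computable, with $\|z(p)\|\le\mathrm{poly}(h)$. Each query returns the logits plus fresh noise $N(0,\nu^2I)$, where $\nu\ge1/\mathrm{poly}(h)$.

**Theorem 10.** *Let $\sigma\ge h^\epsilon\sqrt{m/h}$ and $m\ge Ch\log(\sigma m)$.*

*(a) There is a constant $c_0>0$ such that the following holds with probability $1-e^{-cm}$. Every $Y$ with $\|Y-WX\|\le c_0\,s_{\min}(X)$ determines $W$ up to the order and signs of its columns.*

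*(b) Under (P), no efficient algorithm with adaptive queries outputs a column of $W$, up to sign, with non-negligible probability.*

If known prompts produce the standard basis vectors as $z(p)$, averaging polynomially many answers gives a matrix $Y$ as in (a) with high probability. The obstacle is then purely computational. The theorem does not cover hidden states normalized to lie exactly on an ellipsoid, which reveal more about $W$ (Carlini et al. 2024).

## 5 Related Work

**Extensive-Rank Inference:** Camilli and Mézard (2023) proposed a decimation method that can outperform spectral shrinkage, at exponential cost. Semerjian (2024) gave evidence that low-degree polynomial estimators cannot do so. Barbier et al. (2024) proposed a phase diagram with a hard factorization phase. Theorem 9(b) is a quantitative rectangular analogue of their result that discrete priors break universality. Theorem 9(a) supplies a lower bound against all efficient estimators.

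**Lattices and Learning:** Bruna et al. (2021) introduced continuous LWE and proved that nearly discrete directions can be hidden among Gaussian ones. Gupte, Vafa, and Vaikuntanathan (2022) reduced LWE to that problem, and we use their sparse secrets and their Gaussian lifting of torus samples. Those reductions rely on many directions remaining Gaussian, whereas every column of our factor is discrete. Without noise, lattice reduction finds a single discrete direction among Gaussian ones (Zadik et al. 2022; Diakonikolas and Kane 2022).

Lemma 5 is related to the reduction of Boneh et al. (2013) for LWE with small public matrices. We need, in addition, a short Gaussian secret. The covariance subtraction in Lemma 6 is the convolution technique of Peikert (2010), applied along the symmetry (2). Brakerski and Döttling (2020) use a similar Gaussian decomposition.

## 6 Conclusion

Under LWE, the discreteness of a factor of extensive rank is useless to efficient algorithms once its variance is slightly more than logarithmic in the rank. This gives a hard phase for matrix denoising and an average-case barrier to stealing quantized weights from noisy logits. Theorem 8(a) shows that indistinguishability from the Gaussian model fails for discrete Gaussians of constant width, so proving hardness of estimation there will need a different argument.

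## A Proofs of Main Theorems

We use two standard facts about an $m\times h$ matrix with i.i.d. centered subgaussian entries of variance 1. Its singular values lie in $\sqrt m\pm C(\sqrt h+t)$ with probability $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1). If $m\ge2h$, they are at least $c\sqrt h$ with probability $1-e^{-ch}$ (Rudelson and Vershynin 2009).

We also use the moment generating function of a discrete Gaussian $w$ with center $\mu$. By Poisson summation,
$$\mathbb Ee^{t(w-\mu)}=e^{\sigma^2t^2/2}\,\frac{\theta(\mu+\sigma^2t)}{\theta(\mu)},\qquad \theta(y):=1+2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2}\cos(2\pi jy).\tag{3}$$
The ratio is at most 1 when $\mu=0$, and it is $1\pm\mathrm{negl}$ when $\sigma\ge\eta$.

### A.1 LWE with the Factor as Public Matrix

**Proof of Lemma 5.**

**Step 1: Blocks.** Let $L=\lceil\log_2(\eta\sqrt k/\alpha)\rceil=O(\log h)$. Partition the $h-1$ columns into blocks $B_0,\dots,B_L$ with $|B_i|\ge\max\{2^{-i-2}h,\ Cn\}$. This is possible because $Ln=o(h)$.

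Put $\rho_i=2^{1-i}\eta/\sigma$. Draw $R=(R_0,\dots,R_L)$, where $R_i\in\mathbb R^{n\times|B_i|}$ has independent $N(0,\rho_i^2/|B_i|)$ entries. Except with negligible probability, the singular values of every $R_i$ lie in $[\rho_i/2,\,2\rho_i]$. Fix such an $R$ for Steps 2 and 3. The same $R$ is used for all rows.

**Step 2: An Auxiliary Gaussian Model.** Consider one row $a=(a_0,\dots,a_L)$ of $W'$. For now, let all its entries be continuous, with the prescribed centers and variance $\sigma^2$. Let $r\sim N(0,(\alpha^2/k)I_n)$ be independent of $a$, and define
$$u_{L+1}=r,\qquad u_i=R_ia_i+u_{i+1}.$$
Write $f_i$ for the density of $a_i$, write $g_i$ and $V_i$ for the density and covariance of $u_i$, and write $p_i(\cdot\mid u_i)$ for the conditional density of $a_i$. Bayes' rule gives the pointwise identity
$$g_i(u_i)\,p_i(a_i\mid u_i)=f_i(a_i)\,g_{i+1}(u_i-R_ia_i).\tag{4}$$

We have $V_0\succeq\sigma^2R_0R_0^\top\succeq\eta^2I$. We also have $V_{i+1}\succeq(\sigma^2\rho_i^2/16)I$. For $i<L$ this follows from the singular values of $R_{i+1}$, and for $i=L$ it follows from the choice of $L$. Hence the covariance of $p_i$ satisfies
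$$\big(\sigma^{-2}I+R_i^\top V_{i+1}^{-1}R_i\big)^{-1}\succeq\frac{\sigma^2}{65}I\succeq\eta^2I.$$

**Step 3: The Map.** For each row of $A$, sample $u_0$ from $g_0$ conditioned on being congruent to that row. Then, for $i=0,\dots,L$, sample $a_i$ from $p_i(\cdot\mid u_i)$ conditioned on its coordinates in $J$ being integers, and set $u_{i+1}=u_i-R_ia_i$. Output $a$ as the corresponding row of $W'$, and let $r=u_{L+1}$.

Lemma 2 applies at every step. Since the row of $A$ is uniform, the joint density of $(u_0,a)$ is
$$(1\pm\mathrm{negl})\,g_0(u_0)\prod_{i=0}^Lp_i(a_i\mid u_i)=(1\pm\mathrm{negl})\,g_{L+1}(r)\prod_{i=0}^Lf_i(a_i),$$
by repeated use of (4). For fixed $a$, the map $u_0\mapsto r=u_0-Ra$ is a translation. Thus, up to negligible distance, $W'\sim\mathcal W$, and $W'$, $R$ and the vectors $r$ of the different rows are all independent. The map does not use $b$, so (i) follows.

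**Step 4: The Secret.** In the planted case, $s$ is an integer vector. Each coordinate of $b$ is therefore congruent to
$$\langle u_0,s\rangle+e_0=\langle a,R^\top s\rangle+\big(\langle r,s\rangle+e_0\big),$$
where $e_0$ denotes the noise of that coordinate. The pair $(s,e_0)$ is independent of everything generated in Steps 1–3.

Condition on $s$. Since $\|s\|^2=k$, the terms in parentheses are independent $N(0,2\alpha^2)$ variables. The vector $\delta=R^\top s$ has independent centered Gaussian coordinates. In block $i$ their variance is
$$\frac{k\rho_i^2}{|B_i|}\le\frac{16k\eta^2}{2^i\sigma^2h}\le\tau^2.$$
These variances define $D$. None of the laws depends on $s$, which proves (ii). ∎

### A.2 Generating the Product

**Proof of Lemma 6.** Regard $Z=(w,X',E)$ as a single vector. When $w$ is continuous, $Z\sim N(\mu,\Sigma)$, where $\mu$ is known and $\Sigma=\mathrm{diag}(\sigma^2I,I,I)$. Let $f$ be this density. Define
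$$\Phi(Z)=wx^\top+W'X'+\beta E,\qquad \Xi=\big(W'\delta+e,\ -\delta x^\top,\ -ex^\top/\beta\big).$$
The map $\Phi$ is linear, and $\Phi(\Xi)=0$.

The vector $\Xi$ is centered Gaussian, and its covariance $\Gamma$ can be computed from $W',x,D,\alpha,\beta$. Write $\delta=D^{1/2}\xi_1$ and $e=\sqrt2\alpha\xi_2$, with $\xi=(\xi_1,\xi_2)$ standard Gaussian. For every value of $\xi$,
$$
\begin{aligned}
\|\Sigma^{-1/2}\Xi\|^2&\le\Big(\frac{2\|W'\|^2}{\sigma^2}+\|x\|^2\Big)\|\delta\|^2+\Big(\frac2{\sigma^2}+\frac{\|x\|^2}{\beta^2}\Big)\|e\|^2\\
&\le3C_1^2\Lambda^2\tau^2\|\xi_1\|^2+\Big(\frac{4\alpha^2}{\sigma^2}+\frac{2C_1^2\alpha^2\Lambda^2}{\beta^2}\Big)\|\xi_2\|^2\ \le\ \tfrac12\|\xi\|^2,
\end{aligned}
$$
where the last step uses (1). The linear map $\xi\mapsto\Sigma^{-1/2}\Xi$ thus has squared norm at most $1/2$, so $\Gamma\preceq\Sigma/2$.

Let $\tilde f$ be the density of $N(\mu,\Sigma-\Gamma)$. The reduction samples $\tilde Z=(\tilde w,\tilde X',\tilde E)$ from $\tilde f$ conditioned on $\tilde w\equiv b$. It outputs $Y=\Phi(\tilde Z)$ and $\tilde w$. Lemma 2 applies because the covariance of $\tilde w$ is at least $\sigma^2I/2\succeq\eta^2I$.

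(i) If $b$ is uniform, then $\tilde Z\approx_sN(\mu,\Sigma-\Gamma)$. Take an independent copy of $\Xi$. Then $Y=\Phi(\tilde Z-\Xi)$ and $\tilde Z-\Xi\approx_sN(\mu,\Sigma)$.

(ii) Form $\Xi$ from the pair $(\delta,e)$ that generated $b$, and put $Z=\tilde Z-\Xi$. Its first block, $\tilde w-W'\delta-e$, is integral. Given $\Xi$, the density of $Z$ at a point $z$ with integral first block is $(1\pm\mathrm{negl})\tilde f(z+\Xi)$. Its unconditional density is therefore
$$(1\pm\mathrm{negl})\,\mathbb E\tilde f(z+\Xi)=(1\pm\mathrm{negl})f(z).$$
By Lemma 2, this is, up to a factor $1\pm\mathrm{negl}$, the density of independent $w,X',E$ with $w$ discrete. Finally, $Y=\Phi(Z)$. ∎

### A.3 Hardness of Detection and Recovery

**Proof of Theorem 4.** Given $(A,b)$, generate $W'$ by Lemma 5, sample $x$ from its law, and apply Lemma 6.

We first check the norm conditions. By (3), for unit vectors $u,v$, the variable $u^\top(W-W^*)v$ has moment generating function at most $2e^{\sigma^2t^2/2}$, whichever columns are discrete. A union bound over $1/4$-nets gives $\|W-W^*\|\le C\sigma\sqrt m$ except with probability $e^{-m}$. Also, $\|x\|\le\|X^*\|+\sqrt N+\sqrt m$ except with probability $e^{-m/2}$. So the conditions of Lemma 6 hold with an absolute constant $C_1$, up to negligible probability.

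(a) Let $H_j$ be the law of $Y$ when exactly the first $j$ columns of $W$ are discrete. Take $J=\{1,\dots,j-1\}$. The reduction outputs $H_{j-1}$ in the null case and $H_j$ in the planted case, up to negligible distance. A test with advantage $\varepsilon$ between $H_0$ and $H_h$ has advantage at least $\varepsilon/h$ between some consecutive pair. It then solves TLWE with advantage $\varepsilon/h-\mathrm{negl}$, so $\varepsilon$ is negligible.

(b) Let all columns of $W'$ be discrete. Run the algorithm on $(Y,W',x)$ to obtain $\hat w$. Let $\mathcal B$ be the ball of radius $\sigma\sqrt h$ about the origin in the column space of $W'$. Accept if $\hat w$ is integral and
$$\mathrm{dist}(\tilde w-\hat w,\ \mathcal B)\le2\alpha\sqrt m.$$

In the planted case, a correct answer gives $\tilde w-\hat w=W'\delta+e$. Except with negligible probability, $\|e\|\le2\alpha\sqrt m$ and $\|W'\delta\|\le2C_1\sigma\Lambda\tau\sqrt h\le\sigma\sqrt h$. The test therefore accepts with at least the success probability of the algorithm, minus a negligible term.

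In the null case, acceptance puts $b$ in the image modulo 1 of the $2\alpha\sqrt m$-neighborhood of $\mathcal B$. This neighborhood is covered by $(1+\sigma/\alpha)^h$ balls of radius $4\alpha\sqrt m$. Each has volume at most $(4\alpha\sqrt{2\pi e})^m\le(17\alpha)^m$. Since $b$ is uniform and independent of $W'$, and $m\ge2h$, the acceptance probability is at most
$$(2\sigma/\alpha)^h(17\alpha)^{2h}+\mathrm{negl}=(578\,\sigma\alpha)^h+\mathrm{negl}.$$
This is negligible by (1). Hardness of TLWE now makes the success probability negligible. ∎

**Proof of Corollary 7.** We may assume $\epsilon\le1/4$. Under (P), take $d=\lceil h^\epsilon\rceil$ and $\eta=\log h$. Under (E), take $d=\lceil(\log h)^{1+\epsilon/2}\rceil$ and $\eta=\sqrt d$. In either case, $\mathrm{LWE}(d,d^K)$ is hard for circuits of size $\mathrm{poly}(h)$, for every constant $K\ge2$.

Set $k=\lceil20Kd\log d/\log h\rceil$ and $\alpha=d^{2-K}$. For large $h$ we have $n/k\ge h^{1/5}$ and $C\sqrt k\le d$, so Lemma 3 applies. The quantity $\eta\sqrt k$ is $o(h^\epsilon)$ in the first case and $o((\log h)^{1/2+\epsilon})$ in the second. This gives the first condition in (1). A large enough $K$ gives the second.

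For rounding, let $\varphi$ be the $N(0,\sigma^2)$ density. For $z\in\mathbb Z$,
$$\Pr\big(\lfloor W^*_{ij}+\sigma G_{ij}\rceil=z\big)=\int_{-1/2}^{1/2}\varphi(z-W^*_{ij}-u)\,du.$$
By Lemma 2, the rounded matrix is within negligible distance of the discrete model with random center $W^*+U$. The reduction samples $U$ itself. Since $\|U\|\le C\sqrt m$ except with negligible probability, $\Lambda$ changes by at most a constant factor. ∎

### A.4 The Detection Threshold

**Proof of Theorem 8.** Let $s^2$ be the variance of an entry of $W$, let $\kappa$ be its fourth cumulant divided by $s^4$, and put $\zeta=e^{-2\pi^2\sigma^2}$. Differentiating the logarithm of (3) at zero gives
$$s^2=\sigma^2\big(1-O(\sigma^2\zeta)\big),\qquad s^4\kappa=2(2\pi)^4\sigma^8\zeta\,(1+O(\zeta)).$$
In case (b), $s^2-\sigma^2$ is negligible, so the two Gaussian models are statistically close and Corollary 7 applies. In case (a), we have $\zeta<10^{-8}$ and $\kappa\ge\zeta\ge h^{-1/4}$, while $\kappa=0$ for Gaussian entries.

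Put $\bar X=X/\sqrt h$ and $\bar\beta=\beta/(s\sqrt h)=O(1)$. Given $X$, the rows of $Y/(s\sqrt h)$ are i.i.d. vectors $y_i=Q\xi_i$. Here $Q=(\bar X^\top,\ \bar\beta I)$, and $\xi_i$ has independent centered subgaussian entries of variance 1. With $M=Q^\top Q$,
$$\mathrm{Var}\big(\|y_i\|^2\mid X\big)=F(X)+\kappa\sum_{j\le h}M_{jj}^2,\qquad F(X):=2\|M\|_F^2=2\|\bar X^\top\bar X+\bar\beta^2I\|_F^2.$$
With probability $1-o(1)$, we have $F(X)=O(h)$ and $M_{jj}\ge1$ for all $j\le h$.

The gradient of $F$ in $\bar X$ is $8\bar X(\bar X^\top\bar X+\bar\beta^2I)$, whose expected squared Frobenius norm is $O(h)$. The entries of $\bar X$ have variance $1/h$, so the Gaussian Poincaré inequality gives $\mathrm{Var}\,F=O(1)$.

Let $m'=\lfloor m/2\rfloor$ and
$$T=\frac1{2m'}\sum_{i=1}^{m'}\big(\|y_{2i}\|^2-\|y_{2i-1}\|^2\big)^2.$$
Given $X$, the mean of $T$ is the variance displayed above. By the Hanson–Wright inequality (Vershynin 2018, Theorem 6.2.1), its conditional variance is $O(\|M\|_F^4/m)=O(h)$. With probability $1-o(1)$, therefore, $T-\mathbb EF$ is below $h^{2/3}$ in the Gaussian model and above $h^{3/4}/2$ in the discrete model. ∎

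### A.5 The Denoising Gap

**Proof of Theorem 9.**

**Step 1: Revealing One Factor.** Suppose a Gaussian signal has $h$ nonzero covariance eigenvalues $\mu_j\ge c$. Its minimum mean squared error at SNR $\lambda$ is $\sum_j\mu_j/(1+\lambda\mu_j)\ge h/(\lambda+1/c)$. Revealing a factor cannot increase the optimal error. Apply this to the $m$ rows of $S$ given $X$ in the continuous model, and to the $N$ columns of $S$ given $W$ in the discrete model. The smallest singular value bound gives
$$\mathrm{MMSE}_{\mathbb R}\ge(1-o(1))\frac{mh}{\lambda+C},\qquad \mathrm{MMSE}_{\mathbb Z}\ge(1-o(1))\frac{Nh}{\lambda+C}.\tag{5}$$

**Step 2: Efficient Estimators.** We have $\|S\|_F\le2\sqrt{mN}$ except with exponentially small probability. Projecting $\hat S$ onto this ball therefore increases its error by at most a negligible amount, and we assume this has been done.

Put $\lambda'=\lambda\log h$. By Corollary 7, the laws of $Y'=\sqrt{\lambda'}S+E'$ in the two models are indistinguishable. From $Y'$ and fresh Gaussian noise $E''$, form
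$$Y=\sqrt{\lambda/\lambda'}\,Y'+\sqrt{1-\lambda/\lambda'}\,E'',\qquad S'=Y'/\sqrt{\lambda'}.$$
Then $Y$ is an observation of $S$ at SNR $\lambda$.

Consider the test that accepts with probability $\min\{1,\ \|\hat S(Y)-S'\|_F^2/(25mN)\}$. It is efficient, and the truncation has negligible effect. Hence $\mathbb E\|\hat S(Y)-S'\|_F^2$ differs negligibly between the two models.

Since $\mathbb E\|S'-S\|_F^2=mN/\lambda'$, two applications of the triangle inequality give, in the discrete model,
$$\big(\mathbb E\|\hat S-S\|_F^2\big)^{1/2}\ge\mathrm{MMSE}_{\mathbb R}(\lambda)^{1/2}-2\sqrt{mN/\lambda'}-\mathrm{negl}.$$
By (5), the subtracted terms are $o(\mathrm{MMSE}_{\mathbb R}^{1/2})$. This proves (a).

**Step 3: The Bayes Estimator.** In the discrete model, each entry of $W$ has variance at most $\sigma^2$, and hence entropy at most $\log(C\sigma)$. By Jensen's inequality, the mutual information between $S$ and the observation satisfies
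$$I(\lambda)\le H(W)+\frac N2\,\mathbb E\log\det\Big(I+\frac{\lambda W^\top W}{\sigma^2h}\Big)\le mh\log(C\sigma)+\frac{Nh}2\log\Big(1+\frac{\lambda m}h\Big).$$
The I-MMSE identity of Guo, Shamai, and Verdú (2005) states that $I'(\lambda)=\mathrm{MMSE}_{\mathbb Z}(\lambda)/2$. With $\psi(t)=\sigma^t\,\mathrm{MMSE}_{\mathbb Z}(\sigma^t)/(Nh)$, it gives
$$\int_0^K\psi(t)\,dt\le\frac{2I(\sigma^K)}{Nh\log\sigma}\le K+\frac{2m}N+o(1).$$
By (5), $\psi(t)\ge1-C\sigma^{-t}-o(1)$, so $\int_0^K(1-\psi)_+=o(1)$. It follows that $\int_0^K(\psi-1)_+\le2m/N+o(1)$. Markov's inequality proves (b). ∎

### A.6 Uniqueness and Hardness of Extraction

**Proof of Theorem 10(a).** Except with probability $e^{-cm}$, the singular values of $W$ lie between $0.9\sigma\sqrt m$ and $1.1\sigma\sqrt m$.

**Step 1: Nonintegral Combinations.** We claim that, for a constant $c_1>0$ and except with probability $e^{-cm}$,
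$$\|t\|\le2\ \text{ and }\ \mathrm{dist}(t,\mathbb Z^h)\ge\frac1{2\sigma\sqrt m}\quad\Longrightarrow\quad\mathrm{dist}(Wt,\mathbb Z^m)\ge\frac{c_1}2.\tag{6}$$

The difference of two independent entries $w,w'$ takes each integer value in $[1,\sigma]$ with probability at least $c/\sigma$. Thus, for $|y|\le1/2$,
$$1-\big|\mathbb Ee^{2\pi iyw}\big|^2=\mathbb E\big[1-\cos2\pi y(w-w')\big]\ge\frac c\sigma\sum_{1\le j\le\sigma}\mathrm{dist}(jy,\mathbb Z)^2\ge c\min\{1,\sigma^2y^2\}.$$

Fix $t$ as in (6). Let $z$ be a nearest integer vector, and put $\rho=\min\{1,\sigma\|t-z\|\}\ge1/(2\sqrt m)$. For a row $a$ of $W$, let $\xi=\mathrm{dist}(\langle a,t\rangle,\mathbb Z)$. Multiplying the characteristic functions of the coordinates gives
$$2\pi^2\,\mathbb E\xi^2\ge1-\mathbb E\cos2\pi\langle a,t\rangle\ge c\rho^2.$$
Since $\xi\le\min\{1/2,\ |\langle a,t-z\rangle|\}$, we also have $\mathbb E\xi^4\le C\rho^4$.

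The Paley–Zygmund inequality now gives $\Pr(\xi\ge c\rho)\ge c$. By a Chernoff bound over the rows, $\mathrm{dist}(Wt,\mathbb Z^m)\ge c\rho\sqrt m\ge c_1$ except with probability $e^{-cm}$. The set of admissible $t$ has a $c_1/(3\sigma\sqrt m)$-net of size $(C\sigma\sqrt m)^h$. A union bound over this net, together with the bound on $\|W\|$, proves (6).

**Step 2: Decoding.** Let $c_0=\min\{c_1,1\}/20$, and let $P$ be the projection onto the top $h$ left singular vectors of $Y$. The set
$$\mathcal V=\{v\in\mathbb Z^m\setminus\{0\}:\ \|v\|\le1.1\sigma\sqrt m,\ \|(I-P)v\|\le2c_0\}$$
depends only on $Y$. We show that it consists of the columns of $W$ and their negatives.

We have $\|(I-P)WX\|\le2\|Y-WX\|$, and so $\|(I-P)W\|\le2c_0$. Thus all signed columns belong to $\mathcal V$.

For the converse, let $P_W$ be the projection onto the column space of $W$. The two projections have equal rank, so
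$$\|P-P_W\|=\|(I-P)P_W\|\le\frac{2c_0}{0.9\sigma\sqrt m}.$$
For $v\in\mathcal V$, write $P_Wv=Wt$. Then $\|t\|\le2$ and $\|v-Wt\|\le5c_0<c_1/2$. By (6), some integer vector $z$ satisfies $\|t-z\|<1/(2\sigma\sqrt m)$.

The integer vector $v-Wz$ has norm at most $0.25+0.55<1$, so it is zero. Finally, $0<\|z\|\le1.1/0.9<\sqrt2$, so $z$ is a signed standard basis vector. ∎

**Proof of Theorem 10(b).** Suppose an algorithm makes $Q\le\mathrm{poly}(h)$ queries and succeeds with probability $\varepsilon\ge1/\mathrm{poly}(h)$. Given $Y=WX+\beta E$, answer each query $p$ with $Yz(p)$ plus fresh noise $N(0,\nu^2I)$.

Condition on $W,X,E$ with $\|E\|\le3\sqrt m$, which holds except with negligible probability. For any query, the simulated and true answers are within total variation distance $3\beta\sqrt m\max_p\|z(p)\|/\nu$. Choose an inverse-polynomial $\beta$ that makes this at most $\varepsilon/(2Q)$. Coupling the answers one at a time shows that the algorithm still succeeds with probability $\varepsilon/2-\mathrm{negl}$.

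For some fixed index $j$ and sign, this recovers column $j$ from $Y$ with probability at least $\varepsilon/(4h)-\mathrm{negl}$. Here $\Lambda\le\sqrt{2m}$, so the first case of Corollary 7 applies with $\epsilon/2$ in place of $\epsilon$, for every inverse-polynomial $\beta$. This is a contradiction. ∎
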